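# Bregman–Tseng methods for variational inequalities and fixed point problems with solutions on the boundary of the kernel domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the common solutions of a pseudo-monotone variational inequality and finitely many Bregman quasi-nonexpansive fixed point problems in a reflexive Banach space. The gradient of the Bregman kernel may blow up at the boundary of its domain, and all solutions may lie on that boundary. The kernel is assumed to be Legendre, strongly coercive and totally convex on bounded sets, to have bounded Bregman balls, and to be finite at some solution. We give a Tseng-type method, with a finite inner loop, that converges strongly to the Bregman projection of an anchor onto the solution set. It suffices that the operator be pseudo-monotone and hemicontinuous on an open convex neighborhood of the feasible set. We also examine the single-loop method of Jolaoso, Shehu and Cho for these kernels. It converges for monotone operators without fixed point constraints, under a stepsize condition and with nonincreasing anchor weights. With the Shannon entropy in the plane, it can fail if a fixed point constraint is added or if the operator is only pseudo-monotone.

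**MSC:** 47J25; 47J20; 65K15; 90C33

**Keywords:** Variational inequality; Fixed point; Bregman distance; Boundary solution; Entropy; Strong convergence

## 1 Introduction

Let $C$ be a closed convex subset of a real reflexive Banach space $E$, and let $A$ be an operator with values in $E^*$. The variational inequality problem asks for $x\in C$ such that
$$\langle Ax,y-x\rangle\ge 0\quad\forall y\in C. \tag{1.1}$$
Its solution set is denoted by $VI(C,A)$. The extragradient method of Korpelevich [10] uses two projections per step, and Tseng [20] reduced this number to one. Halpern's anchoring [7] is a standard way to obtain strong convergence. Bregman distances allow the projections to be adapted to $C$, as in Nemirovski's mirror-prox method [13].

Jolaoso, Shehu and Cho [9] combined these tools to find a solution of (1.1) that is also fixed by Bregman quasi-nonexpansive mappings $T_1,\dots,T_N$. With $T_0=I$, their iteration is
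$$\begin{aligned}
y_n&=\operatorname{Proj}^f_C\big(\nabla f^*(\nabla f(x_n)-\alpha_nAx_n)\big),\\
z_n&=\nabla f^*\big(\nabla f(y_n)-\alpha_n(Ay_n-Ax_n)\big),\\
w_n&=\nabla f^*\Big(\sum_{i=0}^N\beta_{n,i}\nabla f(T_iz_n)\Big),\\
x_{n+1}&=\nabla f^*\big(\delta_n\nabla f(u_n)+(1-\delta_n)\nabla f(w_n)\big),
\end{aligned}\tag{1.2}$$
with the stepsize rule
$$\alpha_{n+1}=\min\{\alpha_n,\ \mu\|x_n-y_n\|/\|Ax_n-Ay_n\|\}, \tag{1.3}$$
where $\alpha_{n+1}=\alpha_n$ if $Ax_n=Ay_n$. Their Theorem 3.8 gives strong convergence when $A$ is pseudo-monotone, Lipschitz continuous and weakly sequentially continuous on $E$. The kernel $f$ must be finite, strongly convex and uniformly Fréchet differentiable on $E$. Weaker conditions on the operator have been treated by other methods. Jolaoso and Aphane [8] considered non-Lipschitz pseudo-monotone operators, and Zheng [22] considered quasi-monotone operators that are uniformly continuous on bounded sets.

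The conditions on $f$ exclude the Shannon entropy, which motivates [9] and is used in its experiments. The difficulty lies at the boundary of $\operatorname{dom}f$. Chen, Li and So [4] showed that small Bregman steps near this boundary do not certify stationarity. Moreover, the usual convergence proofs need $x_n\to x$ to imply $D_f(x,x_n)\to0$. Pauwels [15] proved that, for a Legendre kernel continuous on a compact domain, this holds only if the domain is a polytope. Li and Wei [11] gave a nonseparable kernel for which policy mirror descent does not converge. On the positive side, Burachik and Iusem [2] treated the implicit proximal point method under paramonotonicity. Recently, Orabona [14] proved last-iterate convergence of the optimistic multiplicative weights method for saddle point problems. The works [3, 5] deal with minimization.

In this paper, we allow boundary solutions for all the admissible kernels of Definition 2.2. These include the Shannon and von Neumann entropies, kernels with curved domains, and all kernels allowed in [9]. Assuming that the kernel is finite at some solution, we prove the following.

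1. A modification of (1.2) converges strongly to the Bregman projection of the anchor onto the common solution set (Theorem 3.9). If $A$ is pseudo-monotone and hemicontinuous on an open convex neighborhood of $C$, no Lipschitz continuity, weak continuity or boundedness of $A$ is needed.
2. Iteration (1.2) itself converges if $A$ is monotone and hemicontinuous, $N=0$, the anchor is fixed, $\{\delta_n\}$ is nonincreasing and a stepsize condition holds (Theorem 3.14).
3. In the second result, $N=0$ cannot be dropped, and monotonicity cannot be weakened to pseudo-monotonicity (Theorem 5.1).

We know of no earlier explicit method with the first property for general kernels and boundary solutions, even in finite dimensions. The price is an inner loop, which (1.2) does not have. Each inner step uses one projection onto $C$. The loop is always finite, but its length is not uniformly bounded.

Several ingredients are known. Normalized steps go back to subgradient methods [19]. Averaging the end of an inner run with its starting point is the idea of Krasnosel'skii–Mann and lookahead schemes; see [16]. Our use of the uniform boundedness principle is modeled on proofs that monotone operators are locally bounded; cf. [18]. Theorem 3.14 uses the ergodic argument familiar from [13].

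Section 2 collects the tools. Section 3 contains the algorithm and the convergence theorems. Applications are given in Sect. 4 and counterexamples in Sect. 5. Section 6 concludes.

## 2 Preliminaries

Throughout, $f:E\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, $f^*$ is its conjugate, and $U=\operatorname{int}\operatorname{dom}f$.

**Definition 2.1** Let $O\subset E$ be convex. An operator $A:O\to E^*$ is

- (a) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in O$;
- (b) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in O$;
- (c) *hemicontinuous* if $t\mapsto\langle A(x+t(y-x)),e\rangle$ is continuous on $[0,1]$ for all $x,y\in O$ and $e\in E$;
- (d) *weakly sequentially continuous* if $x_n\rightharpoonup x$ in $O$ implies $Ax_n\rightharpoonup Ax$.

By contraposition, (b) is equivalent to
$$\langle Ax,y-x\rangle>0\ \Longrightarrow\ \langle Ay,y-x\rangle>0. \tag{2.1}$$
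We write $\hat Ax=Ax/\|Ax\|$ if $Ax\ne0$, and $\hat Ax=0$ otherwise.

The function $f$ is *Legendre* if each of $f$ and $f^*$ has a domain with nonempty interior, is Gâteaux differentiable on that interior, and has no subgradients elsewhere. Its Bregman distance is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad x\in E,\ y\in U.$$

**Definition 2.2** We call $f$ an *admissible kernel* if

- (a) $f$ is Legendre and strongly coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
- (b) $f$ is totally convex on bounded sets [6], that is, for every bounded $B$ and $\varepsilon>0$,
$$\nu(B,\varepsilon):=\inf\{D_f(x,y):y\in B\cap U,\ \|x-y\|=\varepsilon\}>0;$$
- (c) the set $\{y\in U:D_f(q,y)\le R\}$ is bounded for all $q\in\operatorname{dom}f$ and $R>0$.

We say that $f$ is $\sigma$-strongly convex on $B$ if $D_f(x,y)\ge\frac\sigma2\|x-y\|^2$ for all $x\in B$ and $y\in B\cap U$.

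*Example 2.3* The following kernels are admissible.

- (i) Every strongly convex Legendre function, whatever its domain. Examples are the kernels in [9, Assumption 3.2], the function $-\sqrt{1-\|x\|^2}$ on a Hilbert ball, and the regularized Burg entropy $\frac12\|x\|^2-\sum_i\log x_i$.
- (ii) The Shannon entropy $\sum_i(x_i\log x_i-x_i)$ on $\mathbb R^m_+$, and the von Neumann entropy $\operatorname{tr}(X\log X-X)$ on positive semidefinite matrices. Both are strongly convex on bounded sets. Condition (c) follows from $D_f(Q,Y)\ge f(Q)+\lambda-(\operatorname{tr}Q)\log\lambda$, where $\lambda$ is the largest eigenvalue of $Y$.
- (iii) Every Legendre function on $\mathbb R^m$ that has a compact domain and is continuous and strictly convex on it. Here (b) follows by compactness from $D_f(x,y)\ge f(x)+f(y)-2f(\frac{x+y}2)$.
- (iv) The function $\|x\|^r/r$ on $L^r$ or $\ell^r$, $1<r<\infty$. It is uniformly convex on bounded sets, and $D_f(q,y)\ge(1-\frac1r)\|y\|^r-\|q\|\|y\|^{r-1}$.

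From now on, $f$ is admissible.

**Lemma 2.4** ([1]) *The function $f^*$ is finite and continuous, and $\nabla f:U\to E^*$ is a bijection with inverse $\nabla f^*$. If $C$ is closed and convex, $C\cap U\neq\emptyset$ and $x\in U$, then $D_f(\cdot,x)$ has a unique minimizer $y=\operatorname{Proj}^f_C(x)$ over $C$. It lies in $U$ and satisfies $\langle\nabla f(x)-\nabla f(y),q-y\rangle\le0$ for all $q\in C$.*

**Lemma 2.5** (i) *Let $v_i\in U$, let $\lambda_i\ge0$ be finitely many weights with sum $1$, and put $w=\nabla f^*(\sum_i\lambda_i\nabla f(v_i))$. Then*
$$D_f(q,w)=\sum_i\lambda_i\big(D_f(q,v_i)-D_f(w,v_i)\big)\quad\forall q\in\operatorname{dom}f. \tag{2.2}$$
(ii) *For every bounded $B$ and $\varepsilon>0$ there is $\eta>0$ such that*
$$D_f(x,y)\ge\eta\|x-y\|\quad\text{whenever } y\in B\cap U,\ \|x-y\|\ge\varepsilon. \tag{2.3}$$
*In particular, if $\{y_n\}\subset U$ is bounded and $D_f(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

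*Proof* For (i), average the identities
$$D_f(q,v_i)-D_f(w,v_i)-D_f(q,w)=\langle\nabla f(w)-\nabla f(v_i),q-w\rangle .$$
For (ii), put $x'=y+\varepsilon(x-y)/\|x-y\|$. Convexity gives $\nu(B,\varepsilon)\le D_f(x',y)\le\varepsilon D_f(x,y)/\|x-y\|$. □

**Lemma 2.6** ([21]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\delta_n)a_n+\delta_nb_n$, where $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

For $T:U\to U$, let $\hat F(T)$ be the set of asymptotic fixed points [17] of $T$ in $\operatorname{dom}f$. Thus $q\in\hat F(T)$ if $q\in\operatorname{dom}f$ and there are $q_n\in U$ with $q_n\rightharpoonup q$ and $\|q_n-Tq_n\|\to0$. Such points may lie on the boundary of $U$.

## 3 Main results

We work under the following conditions.

**Assumption 3.1**

- (a) $C$ is closed and convex, $C\subset\overline U$ and $C\cap U\ne\emptyset$.
- (b) One of the following holds:
  - (b1) $A$ is pseudo-monotone and hemicontinuous on an open convex set $O\supset C$;
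  - (b2) $A$ is pseudo-monotone and weakly sequentially continuous on $C$.
- (c) $N\ge0$, and $T_1,\dots,T_N:U\to U$ satisfy $D_f(q,T_ix)\le D_f(q,x)$ for all $q\in\hat F(T_i)$ and $x\in U$.
- (d) The set $\Gamma=VI(C,A)\cap\operatorname{dom}f\cap\bigcap_{i=1}^N\hat F(T_i)$ is nonempty.

**Assumption 3.2**

- (a) $\beta_{n,i}\ge0$, $\sum_{i=0}^N\beta_{n,i}=1$ and $\liminf_n\beta_{n,i}>0$ for $i=0,\dots,N$.
- (b) $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum\delta_n=\infty$.
- (c) $u_n,u\in U$ and $\|\nabla f(u_n)-\nabla f(u)\|\to0$.
- (d) $\rho_n\in(0,1]$, $\rho_n\to0$ and $\delta_n/\rho_n\to0$.

For instance, one may take $u_n=u$ and $\rho_n=\sqrt{\delta_n}$.

**Algorithm 1** (Normalized Bregman–Tseng method with a midpoint test)

*Step 0.* Choose $x_0\in U$ and set $n=0$.

*Step 1.* Set $M_n=(1+\|\nabla f(x_n)\|)/\rho_n$, $v_0=x_n$, $\alpha=1$ and $j=0$.

*Step 2.* Choose $g_j\in E^*$ with $\|g_j\|\le1$ and compute
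$$y_j=\operatorname{Proj}^f_C\big(\nabla f^*(\nabla f(v_j)-\alpha g_j)\big),\qquad v_{j+1}=\nabla f^*\big(\nabla f(y_j)-\alpha(\hat Ay_j-g_j)\big).$$
If $D_f(y_j,v_{j+1})>\alpha\rho_n/M_n$, halve $\alpha$ and repeat Step 2. Otherwise accept these points and set $\alpha_j=\alpha$.

*Step 3.* Compute $\bar v_j=\nabla f^*\big(\frac12\nabla f(x_n)+\frac12\nabla f(v_{j+1})\big)$.

- If $D_f(\bar v_j,x_n)+D_f(\bar v_j,v_{j+1})\ge4\rho_n$, call $n$ *moving*, set $z_n=\bar v_j$ and go to Step 4.
- Otherwise, if $\alpha_0+\dots+\alpha_j\ge M_n$, call $n$ *resting*, set $z_n=x_n$ and go to Step 4.
- Otherwise increase $j$ by one and go to Step 2.

*Step 4.* Compute $w_n$ and $x_{n+1}$ from $z_n$ by the last two formulas of (1.2). Increase $n$ by one and go to Step 1.

*Remark 3.3* If $A$ is defined on $U$, the choice $g_j=\hat Av_j$ makes Step 2 Tseng's step for $\hat A$. The choice $g_0=0$, $g_j=\hat Ay_{j-1}$ gives a forward-reflected-backward step [12], which evaluates $A$ once, at a point of $C$. Only a fixed number of vectors is stored.

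The method never treats one short step as evidence of optimality. If the inner run leaves the vicinity of $x_n$, the midpoint $\bar v_j$ is closer to every solution. If the run stays there for a time that is long compared with $\|\nabla f(x_n)\|$, the steepness of the kernel cannot account for this, and $x_n$ is close to $VI(C,A)$ in the weak sense of Lemma 3.8.

We begin with a single step.

**Lemma 3.4** *Let Assumption 3.1(a) hold. For $v\in U$, $\alpha>0$ and $g,h\in E^*$, put*
$$y=\operatorname{Proj}^f_C\big(\nabla f^*(\nabla f(v)-\alpha g)\big),\qquad v^+=\nabla f^*\big(\nabla f(y)-\alpha(h-g)\big).$$
*Let $q\in C\cap\operatorname{dom}f$.*

(i) *We have*
$$D_f(q,v^+)\le D_f(q,v)-D_f(y,v)+D_f(y,v^+)-\alpha\langle h,y-q\rangle, \tag{3.1}$$
$$D_f(y,v^+)+D_f(v^+,y)=\alpha\langle h-g,y-v^+\rangle. \tag{3.2}$$

(ii) *For each $R>0$ there is a bounded set $B$, and for each $\varepsilon>0$ a number $\tau>0$, with the following property. If $D_f(q,v)\le R$ and $\alpha\|g\|\le\tau$, then $y\in B$. If also $\alpha\|h\|\le\tau$, then $\|v^+-y\|<\varepsilon$.*

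(iii) *If $f$ is $\sigma$-strongly convex on a set containing $y$ and $v^+$, then $D_f(y,v^+)\le\alpha^2\|h-g\|^2/(2\sigma)$.*

*Proof* (i) By the definition of $D_f$,
$$D_f(q,v^+)-D_f(q,v)-D_f(y,v^+)+D_f(y,v)=\langle\nabla f(v)-\nabla f(v^+),q-y\rangle .$$
Here $\nabla f(v)-\nabla f(v^+)=(\nabla f(v)-\alpha g-\nabla f(y))+\alpha h$, so Lemma 2.4 gives (3.1). Identity (3.2) follows directly from the definition of $D_f$.

(ii) The set $B_0=\{v\in U:D_f(q,v)\le R\}$ is bounded. Let $\eta_0$ be given by (2.3) for $B_0$ and $\varepsilon=1$. Inequality (3.1) with $h=g$, in which case $v^+=y$, gives
$$D_f(y,v)\le R+\alpha\|g\|\|y-q\|.$$
Hence, if $\alpha\|g\|\le\eta_0/2$, then either $\|y-v\|<1$ or $\|y-v\|\le2R/\eta_0+\|v-q\|$. So $y$ lies in a bounded set $B$ that depends only on $q$ and $R$.

Let $\eta$ be given by (2.3) for $B$ and $\varepsilon$, and put $\tau=\min\{\eta_0/2,\eta/3\}$. If $\|v^+-y\|\ge\varepsilon$, then (3.2) gives $\eta\|v^+-y\|\le D_f(v^+,y)\le2\tau\|v^+-y\|$, which is impossible.

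(iii) With $s=\|y-v^+\|$, identity (3.2) gives $D_f(y,v^+)\le\alpha\|h-g\|s-\sigma s^2/2$. Maximize over $s$. □

The next lemma shows that the normalized operator detects a weak limit that is not a solution.

**Lemma 3.5** *Let Assumption 3.1(a) hold and let $x\in C\setminus VI(C,A)$.*

(i) *If $A$ is hemicontinuous on $C$, there is $q\in C\cap U$ such that $\langle Aq',x-q\rangle>0$ for all $q'$ in the segment $[q,x]$.*

(ii) *If Assumption 3.1(b) holds, $y_l\in C$ and $y_l\rightharpoonup x$, then this $q$ satisfies $\liminf_l\langle\hat Ay_l,y_l-q\rangle>0$.*

*Proof* (i) A segment from a point of $C\cap U$ to a point of $C$ lies in $C\cap U$, except possibly for its last point. Hence $C\cap U$ is dense in $C$, and there is $v\in C\cap U$ with $\langle Ax,x-v\rangle>0$. By hemicontinuity, $q=x+t(v-x)$ has the required property for small $t>0$.

(ii) In both cases $A$ is hemicontinuous on $C$, so (i) applies. By (2.1), every $q'$ in the set where $A$ is pseudo-monotone satisfies
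$$\langle Aq',x-q'\rangle>0\ \Longrightarrow\ \langle Ay_l,y_l-q'\rangle>0\ \text{ for all large } l. \tag{3.3}$$
Taking $q'=q$ and discarding finitely many terms, we may assume that $s_l:=\langle\hat Ay_l,y_l-q\rangle>0$ for all $l$. In particular, $\|\hat Ay_l\|=1$.

Suppose (b1) holds and fix $e\in E$. By hemicontinuity, there is $t>0$ such that both points $q'=q\pm te$ lie in $O$ and satisfy $\langle Aq',x-q'\rangle>0$. Then (3.3) gives $t|\langle\hat Ay_l,e\rangle|<s_l$ for large $l$. So the functionals $\hat Ay_l/s_l$ are pointwise bounded. By the uniform boundedness principle, their norms $1/s_l$ are bounded.

Suppose (b2) holds and take $q'=(q+x)/2$. By (i) and (3.3), for large $l$,
$$\langle Ay_l,y_l-q\rangle=\langle Ay_l,y_l-q'\rangle+\tfrac12\langle Ay_l,x-q\rangle\ge\tfrac12\langle Ay_l,x-q\rangle .$$
The last term tends to $\frac12\langle Ax,x-q\rangle>0$. Since $\{Ay_l\}$ converges weakly, it is bounded, and the claim follows. □

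In Lemmas 3.6–3.8, Assumptions 3.1 and 3.2 hold and $x^*$ is any point of $\Gamma$. We put $\chi_n=1$ if $n$ is moving and $\chi_n=0$ if $n$ is resting.

**Lemma 3.6** *Every inner loop of Algorithm 1 terminates. For each accepted index $j$ and each $q\in C\cap\operatorname{dom}f$,*
$$D_f(q,v_{j+1})+\sum_{k=0}^j\alpha_k\langle\hat Ay_k,y_k-q\rangle\le D_f(q,x_n)+2\rho_n. \tag{3.4}$$
*Moreover, $D_f(x^*,v_{j+1})\le D_f(x^*,x_n)+2\rho_n$ and*
$$D_f(x^*,z_n)\le D_f(x^*,x_n)-\chi_n\rho_n. \tag{3.5}$$

*Proof* Since $\alpha_j\le1\le M_n$, we have $\sum_{k\le j}\alpha_k\le M_n+1\le2M_n$. The acceptance test then gives $\sum_{k\le j}D_f(y_k,v_{k+1})\le2\rho_n$. Summing (3.1) yields (3.4). For $q=x^*$, the terms of the sum are nonnegative by pseudo-monotonicity, which gives the bound on $D_f(x^*,v_{j+1})$.

Apply Lemma 3.4(ii) with $q=x^*$, $R=D_f(x^*,x_n)+2$ and $\varepsilon=\rho_n/(2M_n)$. If $\alpha\le\tau$, then (3.2) gives $D_f(y_j,v_{j+1})\le2\alpha\varepsilon=\alpha\rho_n/M_n$, so the step is accepted. Thus $\alpha$ never falls below $\min\{1,\tau/2\}$, and the loop terminates.

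Inequality (3.5) is trivial if $n$ is resting. If $n$ is moving, (2.2) gives
$$D_f(x^*,z_n)\le\tfrac12D_f(x^*,x_n)+\tfrac12\big(D_f(x^*,x_n)+2\rho_n\big)-2\rho_n=D_f(x^*,x_n)-\rho_n.\qquad\square$$

**Lemma 3.7** *Put*
$$e_n=\chi_n\rho_n+\sum_{i=0}^N\beta_{n,i}D_f(w_n,T_iz_n)+D_f(x_{n+1},w_n),\qquad s_n=D_f(x_{n+1},u_n)+\frac{1-\delta_n}{\delta_n}e_n .$$
*Then $D_f(x^*,u_n)\to D_f(x^*,u)$ and*
$$D_f(x^*,x_{n+1})\le(1-\delta_n)D_f(x^*,x_n)+\delta_n\big(D_f(x^*,u_n)-s_n\big). \tag{3.6}$$
*The points $x_n$, $T_iz_n$, $w_n$ and all accepted inner points $v_j$ lie in one bounded set.*

*Proof* We have
$$D_f(x,u_n)=f(x)+f^*(\nabla f(u_n))-\langle\nabla f(u_n),x\rangle, \tag{3.7}$$
so the first claim follows from the continuity of $f^*$. By (2.2) and Assumption 3.1(c),
$$D_f(x^*,w_n)\le D_f(x^*,z_n)-\sum_{i=0}^N\beta_{n,i}D_f(w_n,T_iz_n),$$
$$D_f(x^*,x_{n+1})=(1-\delta_n)\big(D_f(x^*,w_n)-D_f(x_{n+1},w_n)\big)+\delta_n\big(D_f(x^*,u_n)-D_f(x_{n+1},u_n)\big).$$
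Together with (3.5), these give (3.6).

Since $s_n\ge0$, induction gives $D_f(x^*,x_n)\le R:=\max\{D_f(x^*,x_0),\sup_kD_f(x^*,u_k)\}$. Hence $D_f(x^*,\cdot)\le R+2$ at all the listed points, and Definition 2.2(c) applies. □

**Lemma 3.8** *If $x_n\rightharpoonup x$ along an infinite set of resting indices, then $x\in VI(C,A)$.*

*Proof* Let $n$ run through this set. Every accepted index $j$ of iteration $n$ satisfies
$$D_f(\bar v_j,x_n)<4\rho_n,\qquad D_f(\bar v_j,v_{j+1})<4\rho_n,\qquad D_f(y_j,v_{j+1})\le\rho_n .$$
The second arguments lie in a fixed bounded set. By (2.3), $\max_j\|y_j-x_n\|\to0$. List the points $y_j$ of these iterations, in order, as one sequence. It lies in $C$ and converges weakly to $x$, so $x\in C$.

Suppose that $x\notin VI(C,A)$. By Lemma 3.5, there are $q\in C\cap U$ and $c>0$ such that $\langle\hat Ay_j,y_j-q\rangle\ge c$ for all $j$ once $n$ is large. Then (3.4) and the stopping rule give
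$$cM_n\le D_f(q,x_n)+2\rho_n .$$
The sequence $\{x_n\}$ is bounded, and $f$ is bounded below on bounded sets. So there is a constant $K$ with
$$D_f(q,x_n)\le K(1+\|\nabla f(x_n)\|)=K\rho_nM_n .$$
Since $M_n\ge1$, we obtain $c\le(K+2)\rho_n\to0$, a contradiction. □

We can now prove the main theorem. The proof never uses the gradient of $f$ at a solution, where it need not exist.

**Theorem 3.9** *Let $f$ be an admissible kernel on a real reflexive Banach space, and let Assumptions 3.1 and 3.2 hold. Then $D_f(\cdot,u)$ has a unique minimizer $p$ over $\Gamma$, and the sequence generated by Algorithm 1 satisfies*
$$D_f(p,x_n)\to0\qquad\text{and}\qquad\|x_n-p\|\to0 .$$

*Proof* Let $s=\liminf_ns_n$, which does not depend on $x^*$. We claim that
$$s\le D_f(x^*,u)\quad\forall x^*\in\Gamma. \tag{3.8}$$
Otherwise (3.6) gives $D_f(x^*,x_{n+1})\le D_f(x^*,x_n)-c\delta_n$ for some $c>0$ and all large $n$. This contradicts $\sum\delta_n=\infty$.

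Choose a subsequence along which $s_n\to s$ and $x_n\rightharpoonup x$. Along it, $e_n=O(\delta_n)=o(\rho_n)$. So all its large indices are resting, and $z_n=x_n$ for them. By Lemma 3.8, $x\in VI(C,A)$.

Since $e_n\to0$ along the subsequence, Assumption 3.2(a) and Lemma 2.5(ii) give
$$\|w_n-T_ix_n\|\to0\quad(0\le i\le N),\qquad\|x_{n+1}-w_n\|\to0 .$$
Thus $\|x_n-T_ix_n\|\to0$ and $x_{n+1}\rightharpoonup x$ along it. By (3.7) and the weak lower semicontinuity of $f$,
$$D_f(x,u)\le\liminf D_f(x_{n+1},u_n)\le s<\infty ,$$
where the lower limit is taken along the subsequence. Hence $x\in\operatorname{dom}f$ and $x\in\hat F(T_i)$ for all $i$, so $x\in\Gamma$. By (3.8), the minimum of $D_f(\cdot,u)$ over $\Gamma$ is attained and equals $s$.

Let $p$ be any minimizer. Then $\limsup_n(D_f(p,u_n)-s_n)=0$. By (3.6) and Lemma 2.6, $D_f(p,x_n)\to0$. Lemma 2.5(ii) gives $x_n\to p$, which also shows that $p$ is unique. □

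*Remark 3.10* (i) The hypotheses of [9, Theorem 3.8] imply those of Theorem 3.9, with $U=O=E$ and any $\rho_n$ as in Assumption 3.2(d). So every problem covered there is covered here. We do not need $A$ to be Lipschitz or weakly continuous. We also do not need $f$ to be finite everywhere, strongly convex or uniformly Fréchet differentiable.

(ii) Suppose $f$ is $\sigma$-strongly convex. By Lemma 3.4(iii), Step 2 accepts every $\alpha\le\sigma\rho_n/(2M_n)$. So iteration $n$ uses $O(M_n^2/\rho_n)$ projections. In the setting of [9], $\{\nabla f(x_n)\}$ is bounded and this number is $O(\rho_n^{-3})$. This bound can be made to grow arbitrarily slowly, because $\rho_n$ may tend to zero arbitrarily slowly. For boundary solutions, $\|\nabla f(x_n)\|$ is unbounded and we claim no such estimate.

The next two results follow from Theorem 3.9. The first imposes no polyhedrality on the domain; compare [15].

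**Corollary 3.11** *Let $f$ be a Legendre function on $\mathbb R^m$ that has a compact domain and is continuous and strictly convex on it. Let $C\subset\operatorname{dom}f$ be closed and convex with $C\cap U\ne\emptyset$, and let $A$ be continuous and pseudo-monotone on $C$. Under Assumption 3.2 with $N=0$, Algorithm 1 converges to the minimizer of $D_f(\cdot,u)$ over $VI(C,A)$.*

*Proof* The kernel is admissible by Example 2.3(iii), and (b2) holds. The set $VI(C,A)$ is nonempty because $C$ is compact and convex and $A$ is continuous. □

A barrier kernel may be infinite at every solution. This case is handled by rescaling the kernel, which replaces $f$-projections onto $C$ by $f$-projections onto $(C+u)/2$.

**Corollary 3.12** *Let $f$ be admissible, let Assumptions 3.1(a), (b) and 3.2 hold with $N=0$ and $u_n=u$, and let $VI(C,A)\ne\emptyset$. Then Algorithm 1 with the kernel $\tilde f(x)=f(\frac{x+u}2)$ converges strongly to the minimizer of $D_f(\frac{x+u}2,u)$ over $x\in VI(C,A)$.*

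*Proof* Admissibility is preserved by invertible affine changes of variable, and $C\subset\overline U\subset2U-u=\operatorname{int}\operatorname{dom}\tilde f$. □

We now return to the single-loop iteration (1.2), with $N=0$, $u_n=u$ and $A$ defined on $\overline U$. We use the following stepsize condition:
$$\alpha_n\to\alpha\in(0,\infty),\qquad D_f(y_n,z_n)\le\theta D_f(y_n,x_n)\ \text{ for some }\theta\in(0,1)\text{ and all large }n. \tag{3.9}$$

**Lemma 3.13** *Let Assumption 3.1(a) hold, let $A$ be pseudo-monotone on $C$, and let $x^*\in VI(C,A)\cap\operatorname{dom}f$. Condition (3.9) holds in each of the following cases.*

(i) *$f$ is $\sigma$-strongly convex, $A$ is Lipschitz continuous, and (1.3) is used with $0<\mu<\sigma$.*

(ii) *$f$ is strongly convex on bounded sets, $A$ is Lipschitz continuous on bounded sets, and $\alpha_n=\alpha$ is below a positive threshold that does not depend on $\{\delta_n\}$. In this case, $D_f(x^*,x_n)\le R:=\max\{D_f(x^*,x_0),D_f(x^*,u)\}$ for all $n$.*

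*Proof* (i) The stepsizes are nonincreasing and have a positive limit. By Lemma 3.4(iii),
$$D_f(y_n,z_n)\le\Big(\frac{\alpha_n\mu}{\alpha_{n+1}\sigma}\Big)^2D_f(y_n,x_n).$$

(ii) Suppose $D_f(x^*,x_n)\le R$. Since $A$ is bounded on bounded sets, Lemma 3.4(ii) shows that, for small $\alpha$, the points $x_n,y_n,z_n$ lie in a bounded set independent of $n$ and $\alpha$. Let $\sigma$ and $L$ be the strong convexity and Lipschitz constants on this set. Lemma 3.4(iii) gives $D_f(y_n,z_n)\le(\alpha L/\sigma)^2D_f(y_n,x_n)$. If $\alpha L<\sigma$, then (3.1) and (2.2) give $D_f(x^*,x_{n+1})\le R$. The claim follows by induction. □

**Theorem 3.14** *Let $f$ be admissible and let Assumption 3.1(a) hold. Let $A:\overline U\to E^*$ be monotone and hemicontinuous on $C$, with $VI(C,A)\cap\operatorname{dom}f\ne\emptyset$. Run (1.2) from $x_0\in U$ with $N=0$, $u_n=u\in U$ and a nonincreasing sequence $\{\delta_n\}$ satisfying Assumption 3.2(b). If (3.9) holds, then $D_f(p,x_n)\to0$ and $x_n\to p$, where $p$ is the minimizer of $D_f(\cdot,u)$ over $VI(C,A)$.*

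*Proof* By monotonicity and Lemma 3.5(i),
$$VI(C,A)=\{x\in C:\langle Aq,x-q\rangle\le0\ \ \forall q\in C\cap U\}. \tag{3.10}$$
This set is closed and convex, so a minimizer $p$ exists. Its uniqueness will follow from $x_n\to p$. After shifting the index, we may assume that the inequality in (3.9) holds for all $n$. Put
$$d_n=(1-\theta)D_f(y_n,x_n)+D_f(x_{n+1},z_n),\qquad P_n=\prod_{k<n}(1-\delta_k)^{-1},\qquad\omega_n=P_{n+1}-P_n .$$
Then $P_0=1$ and $P_n\to\infty$. By (3.1), (2.2) and monotonicity, every $q\in C\cap\operatorname{dom}f$ satisfies
$$\begin{aligned}&P_{k+1}D_f(q,x_{k+1})+P_k\big(d_k+\alpha_k\langle Aq,y_k-q\rangle\big)\\&\qquad\le P_kD_f(q,x_k)+\omega_k\big(D_f(q,u)-D_f(x_{k+1},u)\big).\end{aligned} \tag{3.11}$$
For $q=p$, we have $\langle Ap,y_k-p\rangle\ge0$. Hence $D_f(p,x_k)$ is bounded, and by (3.1) so are $D_f(p,z_k)$ and $D_f(y_k,x_k)$. By Definition 2.2(c) and (2.3), the sequences $\{x_k\}$, $\{z_k\}$ and $\{y_k\}$ are bounded.

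Multiply (3.11) by $r_k=\omega_k/P_k=\delta_k/(1-\delta_k)$ and sum over $k<n$. Since $r_k$ is nonincreasing and tends to $0$, summation by parts gives
$$\sum_{k<n}\omega_k\big(d_k+\alpha_k\langle Aq,y_k-q\rangle\big)\le r_0D_f(q,x_0)+D_f(q,u)\sum_{k<n}r_k\omega_k=o(P_n). \tag{3.12}$$
Let $\bar x_n$ and $\bar y_n$ be the averages of $x_{k+1}$ and $y_k$, $k<n$, with weights $\omega_k/(P_n-1)$. Taking $q=p$ in (3.12) shows that the corresponding average of $d_k$ tends to $0$. By (2.3), for every $\varepsilon>0$ there is $\eta>0$ with
$$\|x_{k+1}-y_k\|\le\|x_{k+1}-z_k\|+\|y_k-z_k\|\le2\varepsilon+\frac{d_k}{(1-\theta)\eta}.$$
Therefore $\|\bar x_n-\bar y_n\|\to0$.

Since $\alpha_k\to\alpha>0$, (3.12) also gives $\limsup_n\langle Aq,\bar y_n-q\rangle\le0$ for all $q\in C\cap U$. By (3.10), all weak cluster points of $\{\bar x_n\}$ lie in $VI(C,A)$. Thus $\liminf_nD_f(\bar x_n,u)\ge D_f(p,u)$.

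Finally, sum (3.11) with $q=p$ and use the convexity of $D_f(\cdot,u)$:
$$D_f(p,x_n)\le\frac{D_f(p,x_0)}{P_n}+\Big(1-\frac1{P_n}\Big)\big(D_f(p,u)-D_f(\bar x_n,u)\big).$$
Hence $D_f(p,x_n)\to0$, and $x_n\to p$ by Lemma 2.5(ii). □

## 4 Applications

We give two applications in which solutions typically lie on the boundary.

*1. Nash equilibria with side conditions*

Let $C\subset\mathbb R^m_+$ be a product of simplices, one for each player. Suppose that each cost function is continuously differentiable and convex in that player's own strategy. Let $A$ be the operator formed by the players' partial gradients, so that $VI(C,A)$ is the set of Nash equilibria. Assume that $A$ is pseudo-monotone on $C$.

Let $f$ be the Shannon entropy, and let $K_1,\dots,K_N$ be closed convex sets, each meeting $U$. The mappings $T_i=\operatorname{Proj}^f_{K_i}$ satisfy $\hat F(T_i)=K_i\cap\mathbb R^m_+$, and Assumption 3.1(c) holds by Lemma 2.4. Theorem 3.9 with (b2) gives the following.

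**Corollary 4.1** *Suppose that some equilibrium lies in $\bigcap_iK_i$. Under Assumption 3.2 with $u=(1,\dots,1)$, Algorithm 1 converges to the equilibrium in $\bigcap_iK_i$ that maximizes $-\sum_lx_l\log x_l$.*

The projection onto $C$ only normalizes each block. No uniqueness, full support or strict complementarity is required.

*2. Semidefinite zero-sum games*

Let $C$ be the set of pairs $(X,Y)$ of positive semidefinite matrices of trace one. Let $\Phi$ be a real bilinear payoff and $A=(\nabla_X\Phi,-\nabla_Y\Phi)$. This operator is linear and monotone, and $VI(C,A)$ is the nonempty set of saddle points. Let $f$ be the sum of the two von Neumann kernels. Lemma 3.13(ii) and Theorem 3.14 give the following.

**Corollary 4.2** *Let $N=0$, $x_0=u_n=(I,I)$ and $\delta_n=1/(n+2)$. For every sufficiently small constant stepsize, (1.2) converges to the saddle point that maximizes $-\operatorname{tr}X\log X-\operatorname{tr}Y\log Y$.*

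## 5 Counterexamples

We now show that (1.2) cannot replace Algorithm 1 in Theorem 3.9. Let $E=\mathbb R^2$, let $C=\mathbb R^2_+$, and let $f$ be the Shannon entropy. Write points as $x=(1+t,b)$, put $t_+=\max\{t,0\}$, and define
$$Gx=(-b,t),\qquad\kappa(x)=1+\frac{3t_+}{|t|+|b|},$$
with $\kappa(p)=1$ at $p=(1,0)$.

The operator $G$ is affine and monotone. Since $1\le\kappa\le4$, the operator $\kappa G$ is pseudo-monotone on $\mathbb R^2$. As a function of $x-p$, it is positively homogeneous and Lipschitz on the unit circle, so it is Lipschitz on $\mathbb R^2$. Both operators have the solution set $[1,\infty)\times\{0\}$. The point $p$ minimizes $D_f(\cdot,u)$ over this set, where $u=(1/e,1)$.

We run (1.2) with $x_0=u_n=u$, $\delta_n=1/(n+n_0)$ and a constant stepsize $\alpha$. Rule (1.3) produces a constant stepsize whenever $\alpha_0\le\mu/L$, where $L$ is the Lipschitz constant of $A$.

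**Theorem 5.1** (i) *Let $A=G$, $N=1$, $T_1(1+t,b)=(1+t,b/e)$ and $\beta_{n,0}=\beta_{n,1}=\frac12$. If $0<\alpha\le\frac14$ and $n_0\ge2$, then $x_n\to(1/e,0)\notin VI(C,A)$.*

(ii) *Let $A=\kappa G$ and $N=0$. For every sufficiently small $\alpha>0$ and every sufficiently large $n_0$, depending on $\alpha$, the sequence $\{x_n\}$ does not converge.*

*In both cases Assumption 3.1 holds, so Algorithm 1 with anchor $u$ converges to $p$.*

*Proof* Write $\delta=\delta_n$, $x_n=(1+t,b)=(e^a,b)$, $y_n=(1+t',b')$ and $z_n=(e^{\tilde a},\tilde b)$. A superscript $+$ refers to the index $n+1$. The projection in (1.2) acts as the identity on $U$.

(i) We have $\hat F(T_1)=\mathbb R_+\times\{0\}$, and $D_f(q,T_1x)-D_f(q,x)=b/e-b\le0$ for $q$ in this set. So Assumption 3.1 holds. The iteration reads
$$\log b^+=(1-\delta)\big(\log b-\alpha t'-\tfrac12\big),\qquad a^++1=(1-\delta)(a+1+\alpha b').$$
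Since $t'>-1$, we have $\log b^+\le(1-\delta)(\log b-\frac14)$. Induction gives $\log b_n\le-n/8$. Hence $b'\le e^\alpha b=o(\delta_n)$. As $a_0+1=0$, the numbers $a_n+1$ are nonnegative, and they tend to $0$ by Lemma 2.6.

(ii) The idea is that $\log b$ falls about four times faster when $t>0$ than it rises when $t<0$, which sustains an oscillation. Put $\gamma=\kappa(y_n)$ and $m=-(\delta/\alpha)\log b$. Since $\delta^+=\delta/(1+\delta)$, the iteration reads
$$\begin{aligned}
&t'=e^{a+\alpha\kappa(x_n)b}-1,\qquad b'=be^{-\alpha\kappa(x_n)t},\qquad\tilde a=a+\alpha\gamma b',\qquad\tilde b=be^{-\alpha\gamma t'},\\
&a^+=\tilde a-\delta(1+\tilde a),\qquad b^+=\tilde b^{\,1-\delta},\qquad m^+=\frac{1-\delta}{1+\delta}\,(m+\delta\gamma t').
\end{aligned}\tag{5.1}$$
Let $\varphi(a)=e^a-1-a$ and
$$H=D_f(p,x_n)=\varphi(a)+b,\qquad\mathcal E=H+\tfrac12|m|,\qquad W=\mathcal E+a(c-Km).$$
We choose the constants in this order: $\alpha$ small, $K$ large, $c>0$ small, and $n_0$ large, with $\delta\le c$. All constants implied by $O(\cdot)$ are absolute.

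*A global estimate.* By Lemma 3.13(ii), $H\le D_f(p,u)$ for all $n$. So $a,t,b,t',b',\tilde a,\tilde b$ are all $O(1)$. Inequality (3.1) is an equality here, and $\langle Ay_n,y_n-p\rangle=0$. Hence $D_f(p,z_n)\ge H-D_f(y_n,x_n)$. By (5.1),
$$D_f(y_n,x_n)=O\big(\alpha^2(b^2+bt^2)\big)=O(\alpha^2bH).$$
The convexity of $\varphi$ and of the exponential now gives
$$H^+\ge H-O(\alpha^2bH)-\delta(e^{\tilde a}-1)(1+\tilde a)-\delta\tilde b\log\tilde b. \tag{5.2}$$
For small $\alpha$ and $\delta$, (5.1) and (5.2) imply $\mathcal E^+\ge\frac78\mathcal E-O(\delta)$. Thus, for large $n_0$,
$$\mathcal E>4c\ \Longrightarrow\ \mathcal E^+>3c. \tag{5.3}$$

*A local estimate.* We claim that
$$c\le\mathcal E\le4c\ \Longrightarrow\ W^+\ge W. \tag{5.4}$$
In this range, $a=O(\sqrt c)$, $b=O(c)$ and $m=O(c)$. For small $c$ we have $b,\tilde b,b^+<1$, so $m,m^+>0$. Also,
$$t'=a+O(c),\qquad\tilde a=a+O(c),\qquad\tfrac12b\le\gamma b'\le5b,\qquad\tfrac12\le1+\tilde a\le2 .$$
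The definition of $\kappa$ gives
$$|\gamma t'-t'-3t'_+|\le3b'. \tag{5.5}$$
Therefore (5.1) and (5.2) yield
$$H^+-H\ge-O(\alpha^2cb)-\delta a-O(\delta c),\qquad m^+-m=\delta(a+3a_+)+O(\delta c). \tag{5.6}$$
The increment of $a(c-Km)$ equals $(a^+-a)(c-Km)-Ka^+(m^+-m)$. Its first term satisfies
$$(a^+-a)(c-Km)\ge\tfrac12\alpha cb-5K\alpha bm+\delta\big(\tfrac12Km-2c\big). \tag{5.7}$$
Once $K\sqrt c$ is small, its second term satisfies
$$|Ka^+(m^+-m)|\le K\,O(\delta\sqrt c)\,(|a|+c)\le\delta\big(\tfrac14|a|+c\big). \tag{5.8}$$
For large $n_0$, we also have
$$5K\alpha bm=5K\delta b|\log b|\le\delta c+\tfrac18\alpha cb. \tag{5.9}$$
Indeed, either $5Kb|\log b|\le c$, or $|\log b|$ is bounded in terms of $K$ and $c$.

Now add (5.6)–(5.9), use $-a+\frac12(a+3a_+)\ge\frac12|a|$, and take $\alpha$ so small that the term $O(\alpha^2cb)$ is at most $\frac14\alpha cb$. We obtain
$$W^+-W\ge\tfrac18\alpha cb+\delta\big(\tfrac14|a|+\tfrac12Km-C_0c\big) \tag{5.10}$$
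with an absolute constant $C_0>0$. Set $K=3C_0$. Since $\mathcal E\ge c$, one of three cases occurs.

- If $m/2\ge c/3$, then $\frac12Km\ge C_0c$.
- If $\varphi(a)\ge c/3$, then $|a|\ge\sqrt{c/3}\ge4C_0c$ for small $c$.
- If $b\ge c/3$, then $\frac18\alpha cb\ge\delta C_0c$ for large $n_0$.

In each case the right side of (5.10) is nonnegative. This proves (5.4).

*A lower bound for $\mathcal E$.* If $\mathcal E\le4c$, then $|W-\mathcal E|=O((1+K)c^{3/2})\le c/4$ for small $c$. Also $\mathcal E_0>1>4c$. Suppose that $n$ is the first index with $\mathcal E_n<2c$, and let $k<n$ be the last index with $\mathcal E_k>4c$. By (5.3), $3c<\mathcal E_{k+1}\le4c$. By (5.4), $W_n\ge W_{k+1}>\frac{11}4c$. So $\mathcal E_n>\frac52c$, a contradiction. Hence $\mathcal E_n\ge2c$ for all $n$.

*Nonconvergence.* Suppose that $\{x_n\}$ converges. Since $\{a_n\}$ is bounded, it converges as well. By (5.1), $b'\to0$. So $b\to0$, and $t$ and $t'$ have a common limit $\bar t$. The recursion for $m$ is
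$$m^+=(1-\lambda)m+\lambda\,\frac{1-\delta}2\,\gamma t',\qquad\lambda=\frac{2\delta}{1+\delta}.$$
Since $\sum\delta_n=\infty$, (5.5) gives $m_n\to\frac12(\bar t+3\bar t_+)$. As $m_n>0$ for large $n$, we have $\bar t\ge0$.

If $\bar t=0$, then $\mathcal E_n\to0$, which contradicts the lower bound. If $\bar t>0$, then $b_n=e^{-\alpha m_n/\delta_n}=o(\delta_n)$. So $a^+-a\le-\delta/2$ for large $n$, which contradicts the boundedness of $\{a_n\}$. □

## 6 Conclusion

We have extended the strong convergence result of [9] to admissible kernels with arbitrary convex domains, allowing all solutions to lie on the boundary as long as the kernel is finite at one of them. For operators that are pseudo-monotone and hemicontinuous near the feasible set, Lipschitz continuity and weak continuity are also unnecessary. The original single-loop iteration still converges for monotone problems without fixed point constraints, under the conditions of Theorem 3.14. Theorem 5.1 shows that it can fail otherwise. We have not determined whether the generality of Theorem 3.9 can be reached with a bounded number of projections per anchor step.

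## References

1. Bauschke, H.H., Borwein, J.M., Combettes, P.L.: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. Commun. Contemp. Math. **3**, 615–647 (2001)
2. Burachik, R.S., Iusem, A.N.: A generalized proximal point algorithm for the variational inequality problem in a Hilbert space. SIAM J. Optim. **8**, 197–216 (1998)
3. Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
4. Chen, H., Li, J., So, A.M.-C.: Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073 (2024, revised 2026)
5. De Marchi, A., Malitsky, Y., Taylor, A.B.: Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834 (2026)
6. Butnariu, D., Iusem, A.N.: Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization. Kluwer, Dordrecht (2000)
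7. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
8. Jolaoso, L.O., Aphane, M.: Weak and strong convergence Bregman extragradient schemes for solving pseudo-monotone and non-Lipschitz variational inequalities. J. Inequal. Appl. **2020**, 195 (2020)
9. Jolaoso, L.O., Shehu, Y., Cho, Y.J.: Convergence analysis for variational inequalities and fixed point problems in reflexive Banach spaces. J. Inequal. Appl. **2021**, 44 (2021)
10. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
11. Li, W., Wei, K.: Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853 (2026)
12. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
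13. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
14. Orabona, F.: Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773 (2026)
15. Pauwels, E.: On the nature of Bregman functions. arXiv:2302.02689 (2023)
16. Pethick, T., Xie, W., Cevher, V.: Stable nonconvex-nonconcave training via linear interpolation. Adv. Neural Inf. Process. Syst. **36** (2023)
17. Reich, S.: A weak convergence theorem for the alternating method with Bregman distances. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 313–318. Dekker, New York (1996)
18. Rockafellar, R.T.: Local boundedness of nonlinear, monotone operators. Mich. Math. J. **16**, 397–407 (1969)
19. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)
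20. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
21. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
22. Zheng, L.: A double projection algorithm for quasimonotone variational inequalities in Banach spaces. J. Inequal. Appl. (2018). https://doi.org/10.1186/s13660-018-1852-2
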